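\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mr}{\mathcal{M}_{\bm r}}
\newcommand{\Mle}{\mathcal{M}_{\le\bm r}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bR}{\bm R}
\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\TT}{\text{TT-SVD}_{\bm r}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
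\newtheorem{proposition}[theorem]{Proposition}

\title{Tensor train completion without incoherence: sharp thresholds for local recovery from adaptively chosen entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptively chosen entries of an arbitrary $d$-dimensional tensor are needed to improve a given starting point to a nearly best tensor train (TT) approximation. Neither incoherence nor exact low rank is assumed. Let $\kappa<1$ and $\nu\le\kappa$ bound the initial and the optimal error, in units of the distance from the tensor to the tensors of smaller TT rank. If $\kappa^2+\nu^2<1$, every fixed additive accuracy is attainable from a number of entries polynomial in $d$, the mode size $n$, and the rank $r$. If $\kappa^2+\nu^2>1$, a small fixed accuracy requires of order $(n-r)^d$ entries in the worst case. When $\kappa^2<d/(3d-2)$ or $\kappa^2+5\nu^2<1$, with a fixed margin, Riemannian gradient descent with leverage score sampling reaches excess squared error $\varepsilon$ in polynomial time from $O(dnr^2/\varepsilon)$ entries. Lower bounds show that neither this count nor the constant $d/(3d-2)$ can be improved in general. The proofs rest on curvature bounds for the TT manifold that do not deteriorate with $d$.
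\end{abstract}

\tableofcontents

\section{Introduction}

A tensor with many dimensions cannot be read in full, so its low-rank approximations have to be built from a vanishing fraction of its entries. In the tensor train (TT) format \cite{Oseledets}, a $d$-dimensional tensor with mode sizes at most $n$ and ranks at most $r$ has at most $dnr^2$ parameters. The basic question is when the number of entries can be polynomial in $d$ as well.

We consider the local version of this question, in which a starting point is available. This is the setting of Riemannian completion methods \cite{Steinlechner,BZ}. Our aim is to determine exactly how good the starting point must be when nothing is assumed about the way the mass of the tensor is spread over its entries.

Matrices already show what is at stake. A rank-$r$ matrix can be completed from uniformly random entries if its row and column spaces are incoherent \cite{CandesRecht,Recht}. The key step is a restricted isometry property (RIP) of the sampling operator on the tangent space, which also yields local convergence of Riemannian gradient descent (RGD) \cite{Wei}. Incoherence can be dropped if the entries are drawn according to the leverage scores of the matrix \cite{Chen}. These scores are unknown, and one may try to take them from a starting point. The example
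\begin{equation}\label{eq:example}
A=b\,e_1e_1^T+b_*e_ie_j^T,\qquad X_0=b\,e_1e_1^T,\qquad 0<b<b_*,\quad i,j>1,
\end{equation}
marks the limits of this idea. The best rank-one approximation of $A$ is a single entry, about whose position $X_0$ says nothing. Note that the squared initial error $b_*^2$ and the squared optimal error $b^2$ add up to the squared distance from $A$ to the matrices of smaller rank.

For tensor trains, Budzinskiy and Zamarashkin introduced the notion of core coherence and obtained the following guarantee. Below, $\Pi_{\bA}$ is the orthogonal projection onto the tangent space at $\bA$, $\mathcal R_\Omega$ is the sampling operator, and $\rho=|\Omega|/(n_1\cdots n_d)$.

\begin{theorem}[\cite{BZ}]\label{thm:BZ}
Let $\bA$ have TT rank $\bm r$ and core coherence at most $\mu_1$. If $\Omega$ consists of $|\Omega|\gtrsim \varepsilon^{-2}\mu_1^{d-1}d^2r^2n\log n$ uniformly random indices, then with high probability
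\begin{equation}\label{eq:rip}
\|\Pi_{\bA}-\rho^{-1}\Pi_{\bA}\mathcal R_\Omega\Pi_{\bA}\|_2<\varepsilon .
\end{equation}
If also $\varepsilon<(3+2\sqrt{d-1})^{-1}$, the RGD converges linearly to $\bA$ from a neighborhood of $\bA$.
\end{theorem}

The sample size is exponential in $d$, and the authors of \cite{BZ} express the hope that it need not be. Moreover, the radius of the neighborhood is proportional to $\rho$, and the tensor must have exactly low rank. We remove all three restrictions by letting the current approximation decide which entries are read. We proceed in four steps:
\begin{enumerate}
\item prove curvature bounds for the TT manifold that are uniform in $d$;
\item show that the RIP \eqref{eq:rip} does need exponentially many uniform samples for random tensor trains of fixed rank, and pass to leverage score sampling;
\item prove that, from an explicit region of starting points, the resulting RGD reaches a nearly best approximation of an arbitrary tensor with an optimal number of entries;
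\item prove our main result: for every rank and at fixed accuracy, the Pythagorean relation in example \eqref{eq:example} is the exact boundary between polynomially and exponentially many entries.
\end{enumerate}
Section~\ref{sec:notation} fixes the notation and the problem. Section~\ref{sec:contrib} states the results and compares them with earlier work, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:discussion} discusses the limitations. Appendix~\ref{sec:related} reviews other approaches.

\section{Notation and preliminaries}\label{sec:notation}

Tensors in $\Real^{n_1\times\cdots\times n_d}$, $d\ge2$, are written in bold, $\bE_\omega$ is the canonical basis tensor with multi-index $\omega$, and $\circ$ is the outer product. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. The $k$-th unfolding $X^{\langle k\rangle}$ has size $(n_1\cdots n_k)\times(n_{k+1}\cdots n_d)$.

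Fix positive integers $\bm r=(r_1,\dots,r_{d-1})$ and put $r_0=r_d=1$, $n=\max n_k$, and $r=\max r_k$. The closed set $\Mle$ consists of the tensors with $\operatorname{rank}X^{\langle k\rangle}\le r_k$ for all $k$. These are the tensors that admit a TT representation
\[
\bX(i_1,\dots,i_d)=G_1(i_1)\cdots G_d(i_d),\qquad G_k(i)\in\Real^{r_{k-1}\times r_k},
\]
with cores $G_k$. The subset $\Mr$ on which all the ranks equal $r_k$ is assumed to be nonempty. It is a smooth manifold \cite{Holtz} of dimension
\[
D=\sum_{k=1}^d r_{k-1}n_kr_k-\sum_{k=1}^{d-1}r_k^2\le dnr^2 .
\]

Let $\bX\in\Mr$, and let $P_k$ and $Q_k$ be the orthogonal projections onto the column and row spaces of $X^{\langle k\rangle}$. Multiplying the $k$-th unfolding of a tensor by $P_k$ on the left, or by $Q_k$ on the right, defines orthogonal projections $\cP_k$ and $\cQ_k$ on tensors. With $\cP_0=\cQ_d=\Id$, the ranges of the $\cP_k$ decrease, those of the $\cQ_k$ increase, and $\cP_j$ commutes with $\cQ_k$ for $j\le k$. The differences $\cL_k=\cP_{k-1}-\cP_k$ are mutually orthogonal projections.

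The tangent space $T_{\bX}\Mr$ is the sum of the ranges of $\cP_{k-1}\cQ_k$, $1\le k\le d$. The orthogonal projection onto it and its complement are \cite{LOV}
\begin{equation}\label{eq:proj}
\Pi_{\bX}=\sum_{k=1}^{d-1}\cL_k\cQ_k+\cP_{d-1},\qquad
\Pi_{\bX}^\perp=\sum_{k=1}^{d-1}\cL_k(\Id-\cQ_k).
\end{equation}
In particular, the range of $\cP_k\cQ_k$ lies in the tangent space, and $(\Id-\cP_k)(\Id-\cQ_k)$ vanishes on the tangent space.

For an arbitrary tensor $\bA$ we define
\[
\opt(\bA)=\dist(\bA,\Mle),\qquad \sigma(\bA)=\dist(\bA,\Mle\setminus\Mr).
\]
The function $\sigma$ is $1$-Lipschitz, and $\sigma(\bA)\ge\min_k\sigma_{r_k}(A^{\langle k\rangle})$, where $\sigma_i(\cdot)$ is the $i$-th singular value. Equality holds on $\Mr$. Indeed, deleting the last singular triplet of one unfolding inserts a projection between two cores, and so raises none of the other ranks.

\paragraph{The problem.}
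Let $0\le\nu\le\kappa<1$. A pair $(\bA,\bX_0)$ with $\bX_0\in\Mr$ is a \emph{$(\kappa,\nu)$-instance} if
\begin{equation}\label{eq:instance}
\|\bA-\bX_0\|\le\kappa\,\sigma(\bA),\qquad \opt(\bA)\le\nu\,\sigma(\bA).
\end{equation}
For $\nu=\kappa$ the second condition follows from the first, while $\nu=0$ means that $\bA\in\Mr$. An algorithm receives the cores of $\bX_0$ and reads entries of $\bA$ one at a time, using randomness and the values seen so far. Its goal is to output $\bX\in\Mle$ with
\begin{equation}\label{eq:goal}
\|\bA-\bX\|^2\le\opt(\bA)^2+\varepsilon\,\sigma(\bA)^2 .
\end{equation}
We denote by $N_\varepsilon(\kappa,\nu)$ the smallest number of entries with which some algorithm achieves \eqref{eq:goal} with probability at least $2/3$ on every $(\kappa,\nu)$-instance. Running times refer to exact real arithmetic with the SVD as a primitive. The symbol $C_\gamma$ stands for constants that depend on $\gamma$ only.

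\section{Our contributions}\label{sec:contrib}

\subsection{Curvature bounds}

The first lemma bounds the deviation of $\Mle$ from a tangent space. Part (i) does so in terms of the whole displacement, and part (ii) in terms of its tangential component alone.

\begin{lemma}\label{lem:curv}
Let $\bX\in\Mr$, let $\bW$ be a real or complex tensor of TT rank at most $\bm r$, and put $\bH=\bW-\bX$.
\begin{itemize}
\item[(i)] We have
\[
\|\Pi_{\bX}^\perp\bH\|\le\sqrt{\frac{d-1}{2d}}\;\frac{\|\bH\|^2}{\sigma(\bX)} .
\]
\item[(ii)] If $\|\Pi_{\bX}\bH\|\le q\,\sigma(\bX)$ with $0<q<1$, then
\[
\|\bH\|\le K(q)\,\|\Pi_{\bX}\bH\|,\qquad K(q)=\exp\Big(\frac{q^2}{2(1-q)^2}\Big).
\]
\end{itemize}
\end{lemma}

The curvature bounds in \cite{LRSV,CLX,BZ} grow with $d$. In \cite{BZ}, the coefficient is the sum of $d-1$ reciprocal singular values (those of $\bW$). In part (i) only the largest reciprocal (for $\bX$) remains. The constant is attained in the limit $\bW\to\bX$ by rank-one tensors, where it agrees with the maximal curvature of the Segre manifold computed by Breiding and Eggleston \cite{BE}.

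For the main theorem we need approximation of higher order. Let $\cO_m(\bX)$ be the linear span of all tensors obtained from a rank-$\bm r$ TT representation of $\bX$ by replacing at most $m$ cores with arbitrary cores of the same size. This space does not depend on the representation, since any two differ by invertible matrices between the cores. We have $\cO_1(\bX)=T_{\bX}\Mr$, and $\cO_m(\bX)$ is spanned by at most $(dnr^2)^m$ explicit tensors from $\Mle$.

\begin{lemma}\label{lem:osc}
Let $\bX\in\Mr$ and $\bW\in\Mle$ satisfy $\|\Pi_{\bX}(\bW-\bX)\|\le q\,\sigma(\bX)$ with $0<q<1$. Then for all $m\ge1$,
\[
\dist\big(\bW,\cO_m(\bX)\big)\le\frac{K(\sqrt q)}{1-\sqrt q}\;q^{(m+1)/2}\,\sigma(\bX).
\]
\end{lemma}

Thus a piece of the manifold whose size does not shrink with $d$ lies, to any fixed accuracy, in a single subspace of polynomial dimension. For rank one, $\cO_m$ is the space of low Hamming weight around a product state, which Bakshi et al.\ \cite{Bakshi} use in quantum tomography.

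Finally, the usual analysis of the truncated TT-SVD loses a factor $\sqrt{d-1}$ \cite{Oseledets}. When the TT-SVD is used as a retraction, there is no such loss.

\begin{lemma}\label{lem:retr}
Let $\bX\in\Mr$ and $\bY\in T_{\bX}\Mr$ with $\|\bY\|\le\sigma(\bX)/4$. Then
\[
\|\bX+\bY-\TT(\bX+\bY)\|\le 2\|\bY\|^2/\sigma(\bX).
\]
\end{lemma}

\subsection{Choice of the entries}

The discussion in \cite{BZ} considers whether a finer tail bound could give the RIP \eqref{eq:rip} from polynomially many entries when the cores are random. At fixed rank this is impossible.

\begin{proposition}\label{prop:uniform}
Let all mode sizes equal $n\ge\max(2,r)$ and all ranks equal $r$. Let the left unfoldings of the first $d-1$ cores of $\bA$ be independent and uniformly distributed among the matrices with orthonormal columns, and let the last core be fixed and of rank $r$. If $\Omega$ is drawn uniformly with replacement, then \eqref{eq:rip} holds with $\varepsilon=1/2$ with probability at most
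\[
\sqrt{2|\Omega|}\,\Big(1+\frac1{8r}\Big)^{-(d-2)/2}.
\]
\end{proposition}

We therefore sample according to leverage scores. The next lemma is standard. It combines the optimal sampling density of a subspace \cite{CohenMigliorati} with the median trick of \cite{NY}.

\begin{lemma}\label{lem:est}
Let $\Pi$ be the orthogonal projection onto a known subspace of dimension $p$, let $0<\tau\le1$, and let $0<\delta\le1/2$. From $O(p\tau^{-1}\log(1/\delta))$ entries of any tensor $\bR$ one can compute an element $\hat{\bR}$ of the subspace such that, with probability at least $1-\delta$,
\[
\|\hat{\bR}-\Pi\bR\|^2\le\tau\|\bR\|^2 .
\]
If the subspace is given by a list of spanning tensor trains, the running time is polynomial in the size of this list, $1/\tau$, and $\log(1/\delta)$.
\end{lemma}

\begin{proof}
Draw $\omega$ with probability $\pi(\omega)=\|\Pi\bE_\omega\|^2/p$. The tensor $\bR(\omega)\Pi\bE_\omega/\pi(\omega)$ has mean $\Pi\bR$ and mean squared norm at most $p\|\bR\|^2$. By Markov's inequality, an average of $\lceil36p/\tau\rceil$ independent copies is within $s=\sqrt\tau\|\bR\|/3$ of $\Pi\bR$ with probability at least $3/4$. Form $\lceil8\log(1/\delta)\rceil$ independent averages. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of them are within $s$ of $\Pi\bR$. Output the average that is the center of the smallest ball containing more than half of the averages. This ball has radius at most $2s$ and contains an accurate average, so the error is at most $3s$.

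To draw from $\pi$, orthonormalize the spanning tensors through their Gram matrix, pick a basis element $\bB$ uniformly, and draw $\omega$ with probability $\bB(\omega)^2$. As $\bB$ is a tensor train of polynomial rank, the last step can be done index by index from its marginals \cite{FerrisVidal}.
\end{proof}

\subsection{Local convergence of Riemannian gradient descent}

We use the iteration
\begin{equation}\label{eq:rgd}
\bX_{t+1}=\TT\big(\bX_t+\alpha\hat{\bG}_t\big),
\end{equation}
where $\hat{\bG}_t$ is the estimate of $\Pi_{\bX_t}(\bA-\bX_t)$ from Lemma~\ref{lem:est}, computed from fresh entries with parameters $\tau_t$ and $\delta_t$. Set
\[
\kappa_d=\sqrt{\frac{d}{3d-2}},\qquad \frac1{\sqrt3}<\kappa_d\le\frac1{\sqrt2}.
\]

\begin{theorem}\label{thm:rgd}
Let $(\bA,\bX_0)$ be a $(\kappa,\nu)$-instance, and suppose that for some $\gamma>0$
\begin{equation}\label{eq:region}
\kappa^2\le\kappa_d^2-\gamma\qquad\text{or}\qquad\kappa^2+5\nu^2\le1-\gamma .
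\end{equation}
Let $\varepsilon,\eta,\delta\in(0,1/2]$. There are $T\le C_\gamma\log(1/\eta)$ and parameters $\alpha,\tau_t,\delta_t$, depending only on $\gamma,\varepsilon,\eta,\delta$, such that with probability at least $1-\delta$ the iterates \eqref{eq:rgd} stay in $\Mr$ and
\[
\|\bA-\bX_T\|^2\le(1+\varepsilon)\opt(\bA)^2+\eta\,\sigma(\bA)^2 .
\]
The total number of entries is at most
\[
C_\gamma\,D\,\Big(\frac1\varepsilon\log\frac1\delta+T\log\frac T\delta\Big),
\]
and the running time is polynomial in this number and in $d,n,r$. In particular, $N_\varepsilon(\kappa,\nu)\le C_\gamma D/\varepsilon$ under \eqref{eq:region}.
\end{theorem}

For $\bA\in\Mr$ we may take $\nu=0$. The theorem then gives linear convergence from every starting point with $\|\bA-\bX_0\|\le\kappa\,\sigma(\bA)$, for any $\kappa<1$, at a rate that depends only on $\kappa$. By comparison, the radius proved in \cite{BZ} for uniform samples is less than $\rho\,\sigma(\bA)$. For a general $\bA$, the first condition in \eqref{eq:region} holds, for instance, when $\|\bA-\bX_0\|\le\sigma(\bX_0)/3$, because then we may take $\kappa=1/2$.

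Gradient steps estimated by optimal sampling of the current linearization were proposed by Gruhlke, Nouy, and Trunschke \cite{GNT}, and \eqref{eq:rgd} is a method of this type. Their convergence rates take a gradient domination inequality and control of the retraction error as hypotheses. What is new here is that both hold for tensor trains, uniformly in $d$, throughout the region \eqref{eq:region}.

\subsection{Recovery guarantees}

Outside \eqref{eq:region}, the RGD may stop at a critical point that is not optimal. Our main theorem says that such a point still tells us where to look, all the way up to the boundary suggested by \eqref{eq:example}.

\begin{theorem}\label{thm:main}
Let $0\le\nu\le\kappa<1$.
\begin{itemize}
\item[(i)] Suppose that $\kappa^2+\nu^2\le1-\gamma$ with $\gamma>0$. Then for $0<\varepsilon\le1/2$,
\[
N_\varepsilon(\kappa,\nu)\le(dnr)^{C_\gamma\log(1/\varepsilon)} .
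\]
More precisely, within this number of entries and operations one can compute a tensor train $\hat{\bA}$, of larger rank, such that with probability at least $2/3$ both $\hat{\bA}$ and every best approximation of $\hat{\bA}$ from $\Mle$ satisfy the inequality \eqref{eq:goal}.
\item[(ii)] Suppose that $\kappa^2+\nu^2>1$, that all ranks equal $r$, and that all mode sizes equal $n>r$. Put $\varepsilon_0=\kappa^2-1/2>0$. Then for $\varepsilon\le\varepsilon_0$,
\[
N_\varepsilon(\kappa,\nu)\ge\tfrac23(n-r)^d-1/\varepsilon_0 .
\]
This bound holds even if the output may have arbitrary rank.
\end{itemize}
\end{theorem}

In other words, the critical value of the initial error is $\sqrt{\sigma(\bA)^2-\opt(\bA)^2}$. For a matrix, this is its $r$-th singular value. If nothing is known about the optimal error, so that $\nu=\kappa$, the threshold is $\kappa=1/\sqrt2$. The last step in part (i), the passage from $\hat{\bA}$ to rank $\bm r$, reads no entries. We make no claim about its arithmetic cost.

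The next theorem shows that Theorems~\ref{thm:rgd} and~\ref{thm:main}(i) describe different regimes.

\begin{theorem}\label{thm:lower}
Let all ranks equal $r$ and all mode sizes equal $n\ge2r$.
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ such that $N_\varepsilon(\kappa,\nu)\ge c\,\nu^2D/\varepsilon$ whenever $0<\nu\le\kappa<1$ and $\nu^2D/n^d\le\varepsilon\le c\,\nu^2$.
\item[(ii)] For every integer $s\ge2$ and every $\kappa\in(\kappa_s,1)$ there is $\varepsilon=\varepsilon(s,\kappa)>0$ such that for all $d\ge s$,
\[
N_\varepsilon(\kappa,\kappa)\ge\tfrac23\big(d(n-r)/s\big)^2-1/\varepsilon .
\]
\item[(iii)] For every integer $j\ge2$ there are $\kappa<1/\sqrt2$, $\varepsilon>0$, and $s$, depending only on $j$, such that for all $d\ge s$,
\[
N_\varepsilon(\kappa,\kappa)\ge\tfrac23\big(d(n-r)/s\big)^j-1/\varepsilon .
\]
\end{itemize}
\end{theorem}

By part (i), the count $D/\varepsilon$ in Theorem~\ref{thm:rgd} is optimal for fixed $\nu>0$. Part (ii) with $s=d$ shows that $\kappa_d$ is the exact radius up to which a number of entries linear in $D$ suffices when $\nu=\kappa$. Within this budget, no algorithm has a larger radius than the RGD. By part (iii), the degree of the polynomial in Theorem~\ref{thm:main}(i) must tend to infinity as $\gamma\to0$.

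\section{Proofs of main results}\label{sec:proofs}

\subsection{Curvature bounds}

In this subsection we scale the tensors so that $\sigma(\bX)=1$.

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Put
\[
h_k=\|\cP_k\bH\|,\qquad c_k=\|\cL_k\cQ_k\bH\|,\qquad t_k=\|\cL_k(\Id-\cQ_k)\bH\| .
\]
By orthogonality and \eqref{eq:proj},
\[
h_{k-1}^2=h_k^2+c_k^2+t_k^2,\qquad
\|\Pi_{\bX}\bH\|^2=h_{d-1}^2+\sum_kc_k^2,\qquad
\|\Pi_{\bX}^\perp\bH\|^2=\sum_kt_k^2 .
\]
The $k$-th unfolding of $\cP_{k-1}\bW$ is a left multiple of $W^{\langle k\rangle}$, so its rank is at most $r_k$. In orthonormal bases adapted to $\cP_{k-1}=\cP_k+\cL_k$ and $\Id=\cQ_k+(\Id-\cQ_k)$, it reads
\[
\begin{bmatrix}S+H_{11}&H_{12}\\ H_{21}&H_{22}\end{bmatrix}.
\]
Here the $r_k\times r_k$ matrix $S$ represents $\bX$, so $\|S^{-1}\|_2\le1$. Let $a=\|H_{11}\|$ and $b=\|H_{12}\|$. Then $a^2+b^2=h_k^2$, $\|H_{21}\|=c_k$, and $\|H_{22}\|=t_k$. If $a<1$, the leading block is invertible and its Schur complement vanishes. Hence $H_{22}=H_{21}(S+H_{11})^{-1}H_{12}$ and
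\begin{equation}\label{eq:schur}
t_k\le\frac{b}{1-a}\,c_k .
\end{equation}

(i) We claim that $t_k^2\le h_k^2(c_k^2+t_k^2)$. This is trivial if $h_k\ge1$. If $h_k<1$, it follows from \eqref{eq:schur} and the identity
\[
h_k^2(1-a)^2-b^2(1-h_k^2)=(h_k^2-a)^2\ge0 .
\]
Let $x_k=h_{k-1}^2-h_k^2$ for $k<d$ and $x_d=h_{d-1}^2$. These $d$ numbers are nonnegative and sum to $\|\bH\|^2$, so
\[
\sum_kt_k^2\le\sum_{k<l}x_kx_l\le\frac{d-1}{2d}\|\bH\|^4 .
\]

(ii) The range of $\cP_k\cQ_k$ lies in the tangent space, so $a\le\|\Pi_{\bX}\bH\|\le q$. By \eqref{eq:schur} and $b\le h_k$,
\[
h_{k-1}^2\le\Big(1+\frac{c_k^2}{(1-q)^2}\Big)(h_k^2+c_k^2).
\]
Iterating from $k=d-1$ down to $k=1$ and using $\sum_kc_k^2\le q^2$, we obtain
\[
\|\bH\|^2=h_0^2\le\exp\Big(\frac{q^2}{(1-q)^2}\Big)\Big(h_{d-1}^2+\sum_kc_k^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
We show that the tensors of TT rank at most $\bm r$ form a holomorphic graph over the open unit ball of the complexified tangent space, and then truncate a Taylor series. The graph is given by the two-sided formula used in cross approximation and sketching \cite{OT,KVV}.

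Let $U_k$ and $V_k$ be real matrices whose columns are orthonormal bases of the column and row spaces of $X^{\langle k\rangle}$, and let $U_0=V_d=1$. Since the spaces are nested, the rows of these matrices satisfy
\[
U_k(x,i)=U_{k-1}(x)\,u_k(i),\qquad V_{k-1}(i,y)=V_k(y)\,v_k(i)^T
\]
for some $r_{k-1}\times r_k$ matrices $u_k(i)$ and $v_k(i)$. Here $x=(i_1,\dots,i_{k-1})$ and $y=(i_{k+1},\dots,i_d)$. For a tensor $\bZ$ define
\[
\Psi_k(i)=\sum_{x,y}U_{k-1}(x)^T\bZ(x,i,y)V_k(y),\qquad \Gamma_k=U_k^TZ^{\langle k\rangle}V_k .
\]
These matrices are related by
\begin{equation}\label{eq:compat}
\Gamma_k=\sum_iu_k(i)^T\Psi_k(i)=\sum_i\Psi_{k+1}(i)\,v_{k+1}(i)^T .
\end{equation}
The entries of $\Psi_k$ are the coordinates of $\cP_{k-1}\cQ_k\bZ$ in an orthonormal basis. Therefore two tensors have the same $\Psi_1,\dots,\Psi_d$ if and only if they have the same projection onto $T_{\bX}\Mr$.

Let $\bY$ be a complex tangent vector with $\|\bY\|<1$, and form these matrices for $\bZ=\bX+\bY$. Every $\Gamma_k$ is invertible, since its smallest singular value is at least $1-\|\bY\|$. Define
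\begin{equation}\label{eq:chart}
\phi(\bY)(i_1,\dots,i_d)=\Psi_1(i_1)\Gamma_1^{-1}\Psi_2(i_2)\cdots\Gamma_{d-1}^{-1}\Psi_d(i_d).
\end{equation}
This is a tensor train of rank at most $\bm r$ whose cores $\Psi_k\Gamma_k^{-1}$ and $\Psi_d$ are holomorphic in $\bY$. It has two further properties.

First, $\Pi_{\bX}\phi(\bY)=\bX+\bY$. Let $\Lambda_k$ be the matrix with rows $\Psi_1(i_1)\Gamma_1^{-1}\cdots\Psi_k(i_k)\Gamma_k^{-1}$, with $\Lambda_0=1$. By induction and \eqref{eq:compat},
\[
U_k^T\Lambda_k=\sum_iu_k(i)^T(U_{k-1}^T\Lambda_{k-1})\Psi_k(i)\Gamma_k^{-1}=I .
\]
In the same way, the matrix $\Xi_k$ with columns $\Gamma_k^{-1}\Psi_{k+1}(i_{k+1})\cdots\Gamma_{d-1}^{-1}\Psi_d(i_d)$ satisfies $\Xi_kV_k=I$. Fixing $i_k=i$ in $\phi(\bY)$ gives the matrix $\Lambda_{k-1}\Psi_k(i)\Xi_k$. Hence $\phi(\bY)$ has the same matrices $\Psi_k$ as $\bX+\bY$.

Second, $\bW=\phi(\bY)$ for $\bY=\Pi_{\bX}(\bW-\bX)$. In this case $\Psi_k$ and $\Gamma_k$ can be computed from $\bW$. Take cores $G_k$ of $\bW$ with slices of size $r_{k-1}\times r_k$, and let $W^{\langle k\rangle}=W_{\le k}W_{>k}^T$ be the induced factorizations. Put $a_k=U_k^TW_{\le k}$ and $b_k=W_{>k}^TV_k$, with $a_0=b_d=1$. Then $\Gamma_k=a_kb_k$, so both square factors are invertible, and $\Psi_k(i)=a_{k-1}G_k(i)b_k$. The product \eqref{eq:chart} telescopes to $\bW$.

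For this real $\bY$, which has norm at most $q$, expand $\phi(z\bY)=\bX+\sum_{j\ge1}z^j\bm\Phi_j$ in the disc $|z|<1/q$. At $z=0$ the cores in \eqref{eq:chart} represent $\bX$. A term of degree $j$ in the product of their Taylor series takes the constant term from all but at most $j$ cores, so $\bm\Phi_j\in\cO_j(\bX)$. On the circle $|z|=q^{-1/2}$, the first property and Lemma~\ref{lem:curv}(ii) give $\|\phi(z\bY)-\bX\|\le K(\sqrt q)$. By Cauchy's estimate, $\|\bm\Phi_j\|\le K(\sqrt q)\,q^{j/2}$. It remains to set $z=1$ and sum over $j>m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:retr}]
Let $\bZ=\bX+\bY$ and $y=\|\bY\|\le1/4$. The TT-SVD builds nested projections $\cP_0'=\Id,\cP_1',\dots,\cP_{d-1}'$ and returns $\cP_{d-1}'\bZ$. Here $\cP_k'$ projects onto the $r_k$ leading left singular vectors of $M_k=(\cP_{k-1}'\bZ)^{\langle k\rangle}$. With $\cL_k'=\cP_{k-1}'-\cP_k'$, we prove by induction on $k$ that
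\begin{equation}\label{eq:svdstep}
\|\cL_k'\bZ\|\le2y\,\|\cL_k'\bY\| .
\end{equation}
The lemma follows by summing the squares, because the $\cL_k'$ are mutually orthogonal.

The induction hypothesis gives $\|\bZ-\cP_{k-1}'\bZ\|\le2y^2\le1/8$, so $\sigma_{r_k}(M_k)\ge1-1/4-1/8=5/8$. Let $Q'$ project onto the $r_k$ leading right singular vectors of $M_k$. Since $X^{\langle k\rangle}(I-Q_k)=0$, we have $\|M_k(I-Q_k)\|\le y$, and hence $\|Q'(I-Q_k)\|_2\le2/5$. The two projections have equal rank, so also $\|(I-Q')Q_k\|_2\le2/5$. The matrix $B=(\cL_k'\bZ)^{\langle k\rangle}$ satisfies $B=B(I-Q')$. Therefore
\[
\|B(I-Q_k)\|\ge\sqrt{1-4/25}\,\|B\|\ge0.9\,\|B\| .
\]
On the other hand, $\bY$ is a tangent vector, so
\[
Z^{\langle k\rangle}(I-Q_k)=P_kY^{\langle k\rangle}(I-Q_k)=X^{\langle k\rangle}(X^{\langle k\rangle})^+Y^{\langle k\rangle}(I-Q_k),
\]
where the pseudoinverse has operator norm at most $1$. Applying $\cL_k'$ gives
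\[
\|B(I-Q_k)\|\le y\,\|\cL_k'\bX\|\le y\,\|B\|+y\,\|\cL_k'\bY\| .
\]
Thus $0.65\,\|B\|\le y\,\|\cL_k'\bY\|$, which implies \eqref{eq:svdstep}.
\end{proof}

\subsection{Uniform sampling}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $m_k$ be the mean length of a standard Gaussian vector in $\Real^k$. Watson's inequality $\Gamma(x+1)/\Gamma(x+1/2)>\sqrt{x+1/4}$ for $x\ge0$ \cite{Watson} gives $m_k^2\ge k-1/2$. Since $m_km_{k+1}=k$, we also have $m_k^2\le k^2/(k+1/2)$. Hence
\[
\frac{n\,m_r^2}{m_{rn}^2}\le\Big(1+\frac1{2r}\Big)^{-1}\Big(1-\frac1{4r}\Big)^{-1}\le\Big(1+\frac1{8r}\Big)^{-1}.
\]

Let $\omega$ be uniform, and evaluate $\bA(\omega)$ from right to left. The last core has norm $\|\bA\|$, so its random column has mean length at most $\|\bA\|/\sqrt n$. A slice of an inner core maps a fixed unit vector to $r$ coordinates of a uniform unit vector in $\Real^{rn}$. It therefore multiplies the mean length by $m_r/m_{rn}$. The first core multiplies it by at most $1/\sqrt n$. Thus $a(\omega)=n^{d/2}|\bA(\omega)|/\|\bA\|$ satisfies
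\[
\E\,a(\omega)\le\Big(1+\frac1{8r}\Big)^{-(d-2)/2}.
\]
Since $\bA$ lies in its own tangent space, \eqref{eq:rip} with $\varepsilon=1/2$ implies $\sum_{\omega\in\Omega}a(\omega)^2\ge|\Omega|/2$, and hence $\sum_{\omega\in\Omega}a(\omega)\ge\sqrt{|\Omega|/2}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Local convergence of Riemannian gradient descent}

In this and the next subsection we scale the tensors so that $\sigma(\bA)=1$. The algorithms do not use this scale. Let $\bX_*\in\Mle$ be a best approximation of $\bA$ and write $\opt=\opt(\bA)$. For $\bX\in\Mr$ put
\[
\bR=\bA-\bX,\qquad\bG=\Pi_{\bX}\bR,\qquad g=\|\bG\|,\qquad\Delta=\|\bR\|^2-\opt^2 .
\]
Every $\bX\in\Mle$ with $\|\bA-\bX\|<1$ lies in $\Mr$ and satisfies
\begin{equation}\label{eq:sigma}
|\sigma(\bX)-1|\le\|\bR\|,\qquad\sigma(\bX)\ge\sqrt{1-\|\bR\|^2}-g .
\end{equation}
To see the second inequality, let $\bX^-$ be obtained from $\bX$ by deleting a singular triplet of size $\sigma(\bX)$. Then $\bX-\bX^-$ lies in the range of some $\cP_k\cQ_k$, so it is a tangent vector, and
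\[
1\le\|\bA-\bX^-\|^2=\|\Pi_{\bX}^\perp\bR\|^2+\|\bG+\bX-\bX^-\|^2\le\|\bR\|^2+(g+\sigma(\bX))^2 .
\]

\begin{lemma}\label{lem:pl}
Let $\beta>0$. If $\|\bR\|^2\le\kappa_d^2-\beta$ or $\|\bR\|^2+5\opt^2\le1-\beta$, then $g^2\ge10^{-6}\beta^2\Delta$.
\end{lemma}

\begin{proof}
Let $\bH=\bX_*-\bX$. Under the first assumption we prove the stronger bound
\begin{equation}\label{eq:pl1}
g^2\ge\beta^2\Delta/4 .
\end{equation}
Put $s=\sqrt{1-\kappa_d^2}\ge1/\sqrt2$ and note that $2\sqrt{(d-1)/(2d)}=s/\kappa_d$. If $g>\beta s/2$, then \eqref{eq:pl1} follows from $\Delta\le1/2$. Otherwise $\sigma(\bX)\ge(1-\beta/2)s$ by \eqref{eq:sigma}, while $\|\bR\|\le(1-\beta)\kappa_d$. Lemma~\ref{lem:curv}(i) gives
\[
2\langle\bR,\Pi_{\bX}^\perp\bH\rangle\le\frac{1-\beta}{1-\beta/2}\|\bH\|^2\le\Big(1-\frac\beta2\Big)\|\bH\|^2 .
\]
Consequently
\[
\Delta=2\langle\bR,\bH\rangle-\|\bH\|^2\le2g\|\bH\|-\frac\beta2\|\bH\|^2\le\frac{2g^2}\beta ,
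\]
which implies \eqref{eq:pl1}.

Under the second assumption put $s=\sqrt{1-\|\bR\|^2}$, so that $s^2\ge\beta$ and $\opt\le s/\sqrt5$. If $g>s/1000$, the claim follows from $\Delta\le1$. Otherwise let $\bF=\bA-\bX_*=\bR-\bH$. By \eqref{eq:sigma}, $\sigma(\bX)\ge0.999s$, and so
\[
\|\Pi_{\bX}\bH\|\le g+\|\Pi_{\bX}\bF\|\le0.449\,s\le0.45\,\sigma(\bX).
\]
Since $K(0.45)^2=\exp(81/121)<2$, Lemma~\ref{lem:curv}(ii) gives $\|\Pi_{\bX}^\perp\bH\|\le\|\Pi_{\bX}\bH\|$. It follows that
\[
\|\bR\|\le g+\|\Pi_{\bX}^\perp\bH\|+\|\Pi_{\bX}^\perp\bF\|\le2g+\|\Pi_{\bX}\bF\|+\|\Pi_{\bX}^\perp\bF\|\le2g+\sqrt2\opt\le0.64\,s .
\]
Thus $\|\bR\|^2\le0.3\le\kappa_d^2-1/30$, and \eqref{eq:pl1} yields $g^2\ge\Delta/3600$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\beta>0$, $\|\bR\|^2\le1-\beta$, and $\alpha=\beta/16$. Let $\hat{\bG}\in T_{\bX}\Mr$ satisfy $\|\hat{\bG}-\bG\|\le1$. Then $\bX'=\TT(\bX+\alpha\hat{\bG})$ satisfies
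\[
\|\bA-\bX'\|^2\le\|\bR\|^2-\alpha g^2+\alpha\|\hat{\bG}-\bG\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sigma}, $\sigma(\bX)\ge\beta/2$. The step $\bY=\alpha\hat{\bG}$ has norm at most $\beta/8\le\sigma(\bX)/4$. By Lemma~\ref{lem:retr}, $\bX'=\bX+\bY-\bZ$ with $\|\bZ\|\le\min(\|\bY\|/2,\,4\|\bY\|^2/\beta)$. Hence
\begin{align*}
\|\bA-\bX'\|^2&=\|\bR\|^2-2\langle\bG,\bY\rangle+2\langle\bR,\bZ\rangle+\|\bY-\bZ\|^2\\
&\le\|\bR\|^2-2\langle\bG,\bY\rangle+\Big(\frac8\beta+\frac94\Big)\|\bY\|^2
\le\|\bR\|^2-2\alpha\langle\bG,\hat{\bG}\rangle+\alpha\|\hat{\bG}\|^2 .
\end{align*}
The last expression equals the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rgd}]
Put $\beta=\gamma/2$, $\alpha=\beta/16$, $\mu=10^{-6}\beta^2$, $a=\alpha\mu/2$, and $T=\lceil a^{-1}\log(1/\eta)\rceil$. For $0\le t<T$ choose
\[
\varepsilon_t=\min\Big(\beta,\ \frac\varepsilon2\Big(1-\frac a2\Big)^{-(T-1-t)}\Big),\qquad
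\tau_t=\frac{\mu\varepsilon_t}2,\qquad\delta_t=\frac{\delta}{2(T-t)^2}.
\]
With probability at least $1-\delta$, every call to Lemma~\ref{lem:est} succeeds. We argue on this event.

We show by induction that $\|\bA-\bX_t\|^2\le\kappa^2+\beta$, which in particular keeps $\bX_t$ in $\Mr$. If this holds at step $t$, then by \eqref{eq:region} Lemmas~\ref{lem:pl} and~\ref{lem:descent} apply and give
\begin{equation}\label{eq:recursion}
\Delta_{t+1}\le\Delta_t-\alpha\mu\Delta_t+\alpha\tau_t(\Delta_t+\opt^2)\le(1-a)\Delta_t+a\,\varepsilon_t\opt^2 .
\end{equation}
Hence $\Delta_{t+1}\le\max(\Delta_t,\beta\opt^2)$. Since $\opt\le\kappa<1$, this completes the induction. Unrolling \eqref{eq:recursion}, we obtain
\[
\Delta_T\le(1-a)^T+\frac{a\varepsilon}2\opt^2\sum_{j\ge0}\Big(\frac{1-a}{1-a/2}\Big)^j\le\eta+\varepsilon\opt^2 .
\]
With $j=T-t$, the number of entries is at most
\[
C_\gamma D\sum_{j=1}^T\Big(1+\frac1\varepsilon\Big(1-\frac a2\Big)^{j-1}\Big)\log\frac{2j^2}\delta ,
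\]
which gives the stated bound. For the last assertion, apply the result with $\varepsilon/2$ in place of both $\varepsilon$ and $\eta$, and with $\delta=1/3$.
\end{proof}

\subsection{Recovery guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The algorithm first runs the RGD to an almost critical point $\bX$, and then estimates the projection of $\bA$ onto $\cO_m(\bX)$. It makes at most $C_\gamma$ calls to Lemma~\ref{lem:est}. We choose their failure probabilities to sum to at most $1/3$, and argue on the event that all the calls succeed.

\emph{Step 1: an almost critical point.}
Let $\lambda=\gamma/36$, $\alpha=\gamma/16$, and $\sqrt\tau=\lambda\gamma/6$. Run \eqref{eq:rgd} with $\tau_t=\tau$, and stop at the first $t$ with $\|\hat{\bG}_t\|\le\lambda\,\sigma(\bX_t)$. The number $\sigma(\bX_t)$ is computable from the cores.

Suppose that $\|\bA-\bX_t\|\le\kappa$. Then $\gamma/2\le\sigma(\bX_t)\le2$ by \eqref{eq:sigma}. If the iteration does not stop, then $\|\hat{\bG}_t\|>3\sqrt\tau$, so the exact gradient has norm at least $2\sqrt\tau$. By Lemma~\ref{lem:descent} with $\beta=\gamma$, the squared error then drops by at least $3\alpha\tau$. Therefore the iteration stops after at most $1/(3\alpha\tau)$ steps, at a point $\bX\in\Mr$ with
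\[
\|\bR\|\le\kappa,\qquad g\le2\lambda+\sqrt\tau\le3\lambda .
\]

\emph{Step 2: all good approximations lie near one subspace.}
Consider the set
\[
\mathcal K=\{\bW\in\Mle:\ \|\Pi_{\bX}(\bW-\bA)\|\le\nu+3\lambda\},
\]
which contains $\bX_*$. The assumption $\kappa^2+\nu^2\le1-\gamma$ gives $\sqrt{1-\kappa^2}\ge\nu+\gamma/2$. By \eqref{eq:sigma}, $\sigma(\bX)\ge\nu+\gamma/2-3\lambda$. Hence every $\bW\in\mathcal K$ satisfies
\[
\|\Pi_{\bX}(\bW-\bX)\|\le\nu+6\lambda\le\sigma(\bX)-\frac\gamma4\le\Big(1-\frac\gamma8\Big)\sigma(\bX).
\]
Let $\zeta=\min(\lambda,\varepsilon/12)$. By Lemma~\ref{lem:osc} with $q=1-\gamma/8$, there is an integer $m$, depending only on $\gamma$ and $\varepsilon$, with $1\le m\le C_\gamma\log(1/\varepsilon)$ and
\begin{equation}\label{eq:near}
\|\bW-\mathcal S\bW\|\le\zeta\qquad\text{for all }\bW\in\mathcal K .
\end{equation}
Here $\mathcal S$ is the orthogonal projection onto $\cO_m(\bX)$.

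\emph{Step 3: one more batch of entries.}
Apply Lemma~\ref{lem:est} to $\bR$ and the subspace $\cO_m(\bX)$ with $\tau=\zeta^2$, and put $\hat{\bA}=\bX+\hat{\bR}$. Since $\bX\in\cO_m(\bX)$, we have
\[
\hat{\bA}\in\cO_m(\bX),\qquad\|\hat{\bA}-\mathcal S\bA\|\le\zeta .
\]
The subspace is spanned by at most $(dnr^2)^m$ tensor trains of rank at most $\bm r$. The number of entries, the running time, and the TT ranks of $\hat{\bA}$ are thus at most $(dnr)^{C_\gamma\log(1/\varepsilon)}$.

By \eqref{eq:near} for $\bX_*$, we have $\|\bA-\mathcal S\bA\|\le\opt+\zeta$. Therefore
\[
\|\bA-\hat{\bA}\|^2\le(\opt+\zeta)^2+\zeta^2\le\opt^2+4\zeta\le\opt^2+\varepsilon .
\]

Now let $\hat{\bX}\in\Mle$ be a best approximation of $\hat{\bA}$. Then
\[
\|\hat{\bA}-\hat{\bX}\|\le\|\hat{\bA}-\bX_*\|\le\zeta+\|\mathcal S(\bA-\bX_*)\|+\zeta\le\opt+2\zeta .
\]
The tangent space lies in $\cO_m(\bX)$, so $\|\Pi_{\bX}(\hat{\bX}-\bA)\|\le\|\hat{\bX}-\mathcal S\bA\|\le\opt+3\zeta$. Hence $\hat{\bX}\in\mathcal K$. For $\bW\in\{\bX_*,\hat{\bX}\}$, we split the following inner product along $\cO_m(\bX)$ and its orthogonal complement and use \eqref{eq:near}:
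\[
|\langle\bA-\hat{\bA},\hat{\bA}-\bW\rangle|\le\zeta(\opt+2\zeta)+(\opt+\zeta)\zeta\le3\zeta .
\]
So in both cases $\|\bA-\bW\|^2$ differs from $\|\bA-\hat{\bA}\|^2+\|\hat{\bA}-\bW\|^2$ by at most $6\zeta$. The latter quantity is no larger for $\hat{\bX}$ than for $\bX_*$. We conclude that $\|\bA-\hat{\bX}\|^2\le\opt^2+12\zeta\le\opt^2+\varepsilon$.
\end{proof}

\subsection{Lower bounds}

Three of the four lower bounds come from hiding a small tensor at a random position. We index a $2\times\cdots\times2$ tensor of order $s$ by $x\in\{0,1\}^s$ and write $|x|$ for the number of ones.

\begin{lemma}\label{lem:hidden}
Let $\bB$ be such a tensor with $\|\bB\|=1$, $\bB(0)=b>0$, and $\bB(x)=0$ for $0<|x|<j$. Suppose that its inner product with some rank-one tensor of unit norm is $b_*>b$. Put
\[
\kappa=\sqrt{1-b^2},\qquad\nu=\sqrt{1-b_*^2},\qquad\varepsilon=(b_*^2-b^2)/2 .
\]
If $d\ge s$, all ranks equal $r$, and all mode sizes equal $n>r$, then
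\[
N_\varepsilon(\kappa,\nu)\ge\tfrac23\big(d(n-r)/s\big)^j-1/\varepsilon ,
\]
even if the output may have arbitrary rank.
\end{lemma}

\begin{proof}
Let $\bX_0=\sum_{i=1}^{r-1}e_i^{\circ d}+b\,e_r^{\circ d}\in\Mr$. Choose distinct modes $k_1,\dots,k_s$ uniformly at random, and independent uniform letters $l_1,\dots,l_s\in\{r+1,\dots,n\}$. Let $\omega_x$ be the multi-index with the letter $l_i$ in mode $k_i$ whenever $x_i=1$, and the letter $r$ in all other modes. Put
\[
\bH=\sum_{x\ne0}\bB(x)\bE_{\omega_x},\qquad\bA=\bX_0+\bH .
\]
Thus $\bA$ is the sum of $\sum_{i<r}e_i^{\circ d}$ and an embedded copy of $\bB$. Up to permutations of rows and columns, every unfolding of $\bA$ is the direct sum of $I_{r-1}$ and a matrix of Frobenius norm $1$. Its distance to the matrices of rank at most $r-1$ is therefore $1$. Deleting the copy of $\bB$ attains this distance, so $\sigma(\bA)=1$. Replacing the copy by its rank-one approximation gives $\opt(\bA)\le\nu$. Since $\|\bH\|=\kappa$, the pair $(\bA,\bX_0)$ is a $(\kappa,\nu)$-instance.

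An index in the support of $\bH$ has $w\ge j$ letters larger than $r$. A fixed index of this kind is in the support only if its $w$ modes and its $w$ letters were all chosen. Hence every fixed index lies in the support with probability at most
\[
p=\Big(\frac s{d(n-r)}\Big)^j .
\]

Consider an algorithm that reads at most $M$ entries, and fix its internal randomness. Let $\bX_0+\bZ$ be its output when the unknown tensor is $\bX_0$. Except with probability $Mp$, none of the entries read in that run lies in the support of $\bH$, and the output on $\bA$ is the same. This output is successful only if
\[
\|\bH-\bZ\|^2\le\nu^2+\varepsilon=\|\bH\|^2-\varepsilon ,
\]
which requires $\bZ\ne0$ and $\langle\bH,\bZ\rangle^2\ge\varepsilon\|\bZ\|^2$. By the Cauchy--Schwarz inequality on the support of $\bH$, we have $\E\langle\bH,\bZ\rangle^2\le p\|\bZ\|^2$. The success probability is thus at most $Mp+p/\varepsilon$, and it must be at least $2/3$.
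\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:hidden} with $s=j=d$ to the tensor with the two nonzero entries $\bB(0,\dots,0)=b=\sqrt{1-\kappa^2}$ and $\bB(1,\dots,1)=b_*=\kappa$. By assumption $b<\nu\le b_*$. The resulting $(\kappa,b)$-instances are $(\kappa,\nu)$-instances, and $(b_*^2-b^2)/2=\varepsilon_0$. Decreasing $\varepsilon$ can only increase $N_\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
In both parts we let $\bB(0)=b=\sqrt{1-\kappa^2}$ and apply Lemma~\ref{lem:hidden}.

For (ii), set $\bB(x)=\kappa\binom s2^{-1/2}$ when $|x|=2$, and let the remaining entries vanish. The inner product of $\bB$ with $(\cos z,\sin z)^{\circ s}$ is
\[
b+z^2\Big(\kappa\sqrt{s(s-1)/2}-bs/2\Big)+O(z^4).
\]
The coefficient of $z^2$ is positive exactly when $\kappa^2>s/(3s-2)$. A small $z\neq0$ then gives $b_*>b$.

For (iii), choose $s$ so large that $\theta=2^{-s}\sum_{i<j}\binom si<2^{-s/2}$. Let $\bB$ vanish for $0<|x|<j$ and be a positive constant on $\{|x|\ge j\}$, with norm $\kappa$ on this set. Its inner product with the constant tensor of unit norm is $b\,2^{-s/2}+\kappa\sqrt{1-\theta}$. For $\kappa=b=1/\sqrt2$ this exceeds $b$. By continuity, it still exceeds $b$ for some $\kappa<1/\sqrt2$.
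\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We reduce the problem to Gaussian regression on an incoherent tangent space.

Let the columns of $U\in\Real^{n\times r}$ be the normalized indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. Its rows have squared norm at most $2r/n$. Let
\[
\bX_0(i_1,\dots,i_d)=n^{-(d-2)/2}\,(UU^T)(i_1,i_d).
\]
Every unfolding has exactly $r$ nonzero singular values, all equal to $1$, so $\sigma(\bX_0)=1$. Write $\Pi=\Pi_{\bX_0}$. As in \cite{BZ}, formula \eqref{eq:proj} gives
\begin{equation}\label{eq:lev}
\|\Pi\bE_\omega\|^2\le\sum_{k=1}^d\|\cP_{k-1}\cQ_k\bE_\omega\|^2\le\frac4{n^d}\sum_{k=1}^dr_{k-1}nr_k\le\frac{8D}{n^d},
\end{equation}
where the last step uses $n\ge2r$.

Let $\theta>0$ be a small absolute constant, and put $c=\theta^3/8$, $v=\theta\nu$, and $y=\sqrt{\varepsilon/\theta}\le v$. Take $\bA=\bX_0+\bY+\bF$, where $\bY$ and $\bF$ are independent centered Gaussian tensors with covariances $(y^2/D)\Pi$ and $(v^2/n^d)\Id$. Suppose that an algorithm achieves \eqref{eq:goal} with probability at least $2/3$ on every instance and reads $M\le c\,\nu^2D/\varepsilon=Dv^2/(8y^2)$ entries. We may assume that these entries are distinct. Denote the output by $\bX_0+\bH$.

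\emph{The entries do not determine $\bY$ accurately.}
Each index is a function of the earlier observations and of independent randomness. Conditionally on the run, $\bY$ is therefore Gaussian on the tangent space, with inverse covariance
\[
J=\frac D{y^2}\Id+\frac{n^d}{v^2}\sum_{\omega\text{ read}}\langle\Pi\bE_\omega,\cdot\rangle\,\Pi\bE_\omega .
\]
By \eqref{eq:lev}, $\operatorname{tr}J\le2D^2/y^2$. So at least $k=\lceil D/2\rceil$ eigenvalues of $J^{-1}$ are at least $y^2/(4D)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{Anderson}. With the Chernoff bound $\Prob\{\chi_k^2\le tk\}\le(\mathrm et)^{k/2}$, we get
\begin{equation}\label{eq:ball}
\Prob\{\|\bY-\Pi\bH\|\le y/20\}\le\Prob\{\chi_k^2\le k/50\}<1/4 .
\end{equation}

\emph{A successful output would determine $\bY$ accurately.}
By Markov's inequality and $\varepsilon\ge\nu^2D/n^d$, with probability at least $2/3$ we have
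\[
\|\bY\|\le3y,\qquad\|\bF\|\le3v,\qquad\|\Pi\bF\|\le3v\sqrt{D/n^d}\le3\theta y .
\]
On this event $\|\bA-\bX_0\|\le6v$ and $|\sigma(\bA)-1|\le6v$. For small $\theta$, the pair $(\bA,\bX_0)$ is then a $(\kappa,\nu)$-instance with $\sigma(\bA)^2\le2$. Hence, with probability at least $4/9$, this event occurs and \eqref{eq:goal} holds. Assume both.

Put $\bG=\bY+\Pi\bF$ and $\bF^\perp=\bF-\Pi\bF$, so that $\bA=\bX_0+\bG+\bF^\perp$ and $g=\|\bG\|\le4y\le1/4$. Lemma~\ref{lem:retr} gives
\[
\opt(\bA)^2\le(\|\bF^\perp\|+2g^2)^2\le\|\bF^\perp\|^2+12vg^2+4g^4 .
\]
Lemma~\ref{lem:curv}(i) and the bound $\|\bH\|^2\le2\|\bG-\bH\|^2+2g^2$ give
\begin{align*}
\|\bA-\bX_0-\bH\|^2&=\|\bF^\perp\|^2+\|\bG-\bH\|^2-2\langle\bF^\perp,\bH\rangle\\
&\ge\|\bF^\perp\|^2+(1-9v)\|\bG-\bH\|^2-9vg^2 .
\end{align*}
Substituting both estimates into \eqref{eq:goal}, we find
\[
(1-9v)\|\bG-\bH\|^2\le21vg^2+4g^4+2\varepsilon=O(\theta)\,y^2 .
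\]
For small enough $\theta$, it follows that $\|\bY-\Pi\bH\|\le\|\Pi\bF\|+\|\bG-\bH\|\le y/20$. This happens with probability at least $4/9$, which contradicts \eqref{eq:ball}.
\end{proof}

\section{Discussion}\label{sec:discussion}

When only the initial error is constrained, so that $\nu=\kappa$, our results give three regimes at a small fixed accuracy. The lower bounds in the table refer to equal ranks and equal mode sizes $n\ge2r$.
\begin{center}
\begin{tabular}{ll}
\hline
Initial error & Number of entries\\
\hline
$\kappa<\kappa_d$ & linear in the number of parameters\\
$\kappa_d<\kappa<1/\sqrt2$ & polynomial in $d,n,r$, and at least quadratic in $n$\\
$\kappa>1/\sqrt2$ & at least of order $(n-r)^d$\\
\hline
\end{tabular}
\end{center}
The middle regime is absent for matrices, since $\kappa_2=1/\sqrt2$. For $d\ge3$, a better approximation can be invisible in the tangent space and yet visible in $\cO_m$ for a bounded $m$.

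Our positive results use both a starting point and the freedom to choose entries. They say nothing about exact recovery from a prescribed uniform sample, and Proposition~\ref{prop:uniform} rules out only the route through the RIP \eqref{eq:rip}. We also do not construct the starting point. By Theorem~\ref{thm:main}(ii), this cannot be done from few entries without further information about the tensor.

Such information is present in time stepping and parameter continuation. Suppose that $\opt(\bA_i)\le\sigma(\bA_i)/4$ and $\|\bA_{i+1}-\bA_i\|\le\sigma(\bA_i)/10$. An approximation of $\bA_i$ with error at most $\sigma(\bA_i)/3$ is a starting point for $\bA_{i+1}$ with $\kappa\le1/2$. Given such an approximation of the first tensor, Theorem~\ref{thm:rgd} follows a sequence of length $L\ge2$ with $O(D\log L)$ entries per step, with probability at least $2/3$.

Two quantitative questions remain open. We do not know whether the exponent in Theorem~\ref{thm:main}(i) can be made independent of $\varepsilon$. We also do not know the exact boundary of the linear regime for $0<\nu<\kappa$; the constant $5$ in \eqref{eq:region} is not claimed to be sharp.

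\appendix
\section{Other approaches to tensor approximation from entries}\label{sec:related}

For uniform samples, Cai, Li, and Xia \cite{CLX} analyze a trimmed RGD with spectral initialization. It needs no starting point, but uses at least of order $n^{d/2}$ entries of an incoherent tensor. Hamaguchi and Tanigawa \cite{HT} show that nearly linearly many uniform entries determine a generic tensor of fixed order and CP rank; this is a uniqueness statement for exact data. The adaptive completion method of Krishnamurthy and Singh \cite{KS} retains incoherence assumptions.

TT cross approximation \cite{OT} reconstructs a tensor of exact rank $\bm r$ from $O(dnr^2)$ entries once suitable pivots are known. For tensors that are only close to low rank, the error bounds in \cite{Savostyanov,Osinsky,Qin} depend on the quality of the pivots and contain factors that grow with $r$ and $d$. Theorem~\ref{thm:rgd} replaces the pivots by a starting point and gives the factor $1+\varepsilon$, up to an additive term whose cost is nearly logarithmic. Leverage score sampling has also been used for the individual least squares problems of TT-ALS \cite{Bharadwaj}, where the guarantee concerns each subproblem.

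The closest results come from quantum tomography, where one measures copies of a state instead of reading entries. For rank one, Bakshi et al.\ \cite{Bakshi} combine local optimization at high fidelity with a search over subspaces of low Hamming weight at lower fidelity. The fidelity $2/3$ in their local analysis corresponds to the limit $1/3$ of $\kappa_d^2$. Cedillo Vayson de Pradenne and Cotler \cite{CC} learn a nearly best matrix product state in the same model, and give a truncation whose error factor is independent of $d$ when the rank is enlarged. Copies of a state reveal where its large entries are, so that model needs no starting point and has no counterpart of the threshold in Theorem~\ref{thm:main}.

\end{document}
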